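\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Vs}{{\cal V}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\begin{center}
{\Large\bf Coexisting rational speeds of a grid-connected\\[1ex]
synchronous generator with small inertia and losses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
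\end{center}

\begin{quote}\small
{\bf Abstract.} We study the asynchronous periodic motions of a
synchronous generator (SG) with constant field current and no damper
windings, connected to an infinite bus. The model is of order four and
retains the stator currents. We say that the SG locks to the ratio $r$
if, throughout an interval of mechanical torques, it has a stable
periodic motion whose mean speed tends to $r$ times the grid frequency,
with bounded period, as the stator resistance tends to zero. We prove
that $r$ must be rational and that any finitely many rational ratios can
occur together. Given the grid, the stator inductance, the field current
and a finite set of rational numbers, the SG locks to all these numbers
on one torque interval, provided that its inertia, and then its damping
and torque, are small enough. In particular, the number of attractors of
the model has no bound independent of the parameters. A heavy rotor
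behaves differently. If the period is limited to a given number of grid
periods and the inertia is large enough, then the only ratios other than
$1$ are $1\pm1/k$, with $k$ a positive integer. In both cases the rotor
is held by a DC stator flux which it sustains by its own motion.

{\bf Key words.} synchronous machine, infinite bus, pole slipping,
frequency locking, multistability, forced pendulum, separatrix map.

{\bf AMS classification.} 34C25, 34C15, 37J46, 94C99.
\end{quote}

\section{Introduction}\label{sec1}

A synchronous generator (SG) that has fallen out of step with the grid
may settle into a periodic pole slipping motion. In the classical swing
equation, which describes a damped pendulum under constant torque, there
is at most one such motion, and its mean speed increases strictly with
the torque \cite{LHM,Tri}. The grid frequency is then the only speed that
the machine can keep when the torque is varied. We examine what becomes
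of this picture when the stator currents are retained. We use the model
of Natarajan and Weiss \cite{NaWe}: the SG has a round rotor, sinusoidal
windings, a constant field current and no damper windings, and it is
connected to a balanced infinite bus. The stator resistance $R_s$ is
usually much smaller than the stator reactance, so we consider the limit
$R_s\to0$. We ask: {\em at which multiples of the grid frequency can
such a SG run stably over a whole interval of torques, and which of these
speeds can be available to one machine at the same time?}

Earlier work on this model is concerned with synchronous operation. In
\cite{NaWe} the model is rewritten as an integro-differential equation,
the exact swing equation, and this leads to sufficient conditions for
almost global asymptotic stability. Other sufficient conditions were
obtained in \cite{BSOE}, using cell structures, and in \cite{SEOB}, using
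input-to-state stability. The recent paper \cite{Jia} derives local
stability from a dissipativity property. The simulations in
\cite[Section 7]{NaWe} show that a periodic solution with subsynchronous
speed can coexist with a stable equilibrium. We do not know of any
published description of the possible speeds of such solutions, or of
their number. Stable running near half speed is known to engineers as the
G\"orges phenomenon \cite{Gor}, but it is caused by asymmetric rotor
circuits, which are absent here.

Our main result, Theorem \ref{main}, answers the above question for
motions whose period stays bounded as $R_s\to0$. The limiting speed must
be a rational multiple of the grid frequency. Conversely, fix the grid,
the stator inductance and the field current, and choose finitely many
rational numbers, of any sign and size. If the inertia is small enough,
and then the damping and the torque are small enough, all the chosen
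speeds occur on a common torque interval. The definitions are in Section
\ref{sec2}. In Section \ref{sec3} we reduce the problem to a periodically
forced pendulum whose forcing amplitude, a DC flux trapped in the stator,
must be sustained by the motion itself. In Section \ref{sec4} we show
that a sufficiently heavy rotor admits only the asynchronous ratios
$1\pm1/k$ among motions of a given bounded period, and that $1-1/k$
occurs for any given damping if the inertia is large. In Section
\ref{sec5} we reduce the search for elliptic orbits of the slowly forced
pendulum to the study of an explicit function of finitely many variables.
In Section \ref{sec6} we find a suitable critical point of this function
for every rational ratio.

The forced pendulum that appears here is the two-wave system of
\cite{EsDo}, which also describes a compass in a fixed and a rotating
field \cite{CrPo}. Section \ref{sec5} is a variational version of the
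separatrix map \cite{Chi}. We use it with a forcing frequency that is
logarithmically small in the forcing amplitude. The resonances of this
regime were studied in \cite{She,SoMa} in connection with the width of
the chaotic layer. Stable periodic orbits that cross a slowly moving
separatrix were constructed in \cite{NST}. In those works the forcing is
prescribed. Here we need an orbit that has a given rotation number, is
stable, and generates its own forcing in a stable manner.

The main result is a statement about the model, and we do not claim that
these motions are observable in a power plant. We give no numerical
thresholds for the small parameters and no estimates of the basins of
attraction. The result does show that the stator dynamics cannot be
discarded in a global analysis merely because the resistance is small. In
Section \ref{sec7} we obtain machines with arbitrarily many attractors
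whose classical swing equation is almost globally asymptotically stable.

\section{Model of the SG and its cycles}\label{sec2}

The model derived in \cite[Section 2]{NaWe} is
\begin{equation}\label{SG}
\begin{aligned}
L_s\dot i_d&=-R_si_d+\omega L_si_q+V\sin\delta,&
J\dot\omega&=mi_fi_q-D_p\omega+T_m,\\
L_s\dot i_q&=-\omega L_si_d-R_si_q-mi_f\omega+V\cos\delta,\quad&
\dot\delta&=\omega-\omega_g.
\end{aligned}
\end{equation}
The state consists of the stator currents $i_d,i_q$, the rotor speed
$\omega$ and the power angle $\delta$. The grid voltage $V$, grid
frequency $\omega_g$, stator inductance $L_s$, stator resistance $R_s$,
field flux $mi_f$, inertia $J$ and damping $D_p$ (droop plus friction)
are positive constants. We allow any real torque constant $T_m$.

A {\em cycle} is a nonconstant solution of \eqref{SG} that is periodic
when $\delta$ is taken modulo $2\pi$. Its {\em length} is its least
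period divided by $2\pi/\omega_g$, and its {\em speed ratio} is the mean
of $\omega/\omega_g$. It is {\em stable} if its three nontrivial Floquet
multipliers are in the open unit disk.

\begin{definition}\label{lock}
Fix all the parameters except $T_m$ and $R_s$. The SG {\em locks to}
$r\in\mathbb R$ on a nonempty open interval $\cal T$ if, for each
$T_m\in\cal T$ and all sufficiently small $R_s>0$, it has a stable cycle
whose speed ratio tends to $r$ and whose length stays bounded as
$R_s\to0$. It locks {\em with length at most} $k$ if, for each
$T_m\in\cal T$, the upper limit of these lengths is at most $k$.
\end{definition}

Denote $K=mi_fV/(L_s\omega_g)$, $p=R_s/L_s$ and
\begin{equation}\label{par}
v=\frac{mi_f\omega_g}{V},\quad \e=\omega_g\sqrt{\frac JK},\quad
\alpha=\frac{D_p}{\sqrt{JK}},\quad \beta=\frac{T_m-D_p\omega_g}{K},\quad
\mu=p\sqrt{\frac JK}.
\end{equation}
Thus $v$ is the ratio of the internal voltage at synchronous speed to the
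grid voltage. Once $V,\omega_g,L_s$ and $mi_f$ are given, we can set
$\e,\alpha,\beta,\mu$ freely by choosing $J,D_p,T_m,R_s$.

Let $j=\sqrt{-1}$, $\phi=\arg(p+j\omega_g)$ and $\psi=\delta+\phi-\pi/2$.
By \eqref{SG}, the stator flux $\Psi=(L_s(i_d+ji_q)+mi_f)e^{j\psi}$
satisfies
$$\dot\Psi=-(p+j\omega_g)\Psi+p\,mi_fe^{j\psi}+Ve^{j\phi}.$$
We remove the part of the flux imposed by the grid by setting
$z=\omega_g\Psi/V-\sin\phi$. In the time variable $s=t\sqrt{K/J}$, the
model becomes
\begin{equation}\label{flux}
\begin{aligned}
&\psi''+\alpha\psi'+\frac{\e\sin\psi}{\sqrt{\e^2+\mu^2}}
+\Im(\bar ze^{j\psi})=\beta,\\
&z'=-j\e z+\mu(ve^{j\psi}-z),
\end{aligned}
\end{equation}
and $\omega/\omega_g=1+\psi'/\e$. Solving the second equation for $z$
gives, up to scaling, the exact swing equation of \cite[Section 4]{NaWe}.

\section{The limit of vanishing stator resistance}\label{sec3}

For $\mu=0$ we have $z=Ae^{-j\e s}$ after a time shift, with a constant
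$A\ge0$. This is a flux that does not rotate relative to the stator. The
rotor then obeys
\begin{equation}\label{pend}
\psi''+\alpha\psi'+\sin\psi+A\sin(\psi+\e s)=\beta.
\end{equation}
A solution of \eqref{pend} has {\em type} $(q,b)$, where $q\in\mathbb Z$
and $b\in\mathbb N$, if $\psi(s+\tau)=\psi(s)+2\pi q$ with
$\tau=2\pi b/\e$. Its speed ratio is $1+q/b$. We write
$\langle\cdot\rangle$ for the mean over a period and put
$$C=\langle\cos(\psi+\e s)\rangle.$$

\begin{proposition}\label{nec}
If the SG locks to $r\neq1$, then for some $\beta$ and some $A>0$
equation \eqref{pend} has a solution of type $(q,b)$ with $r=1+q/b$ and
$vC=A$. In particular, $r$ is rational. If the SG locks with length at
most $k$, then we can take $b\le k$.
\end{proposition}

\begin{proof}
Fix $T_m\in\cal T$ and consider the cycles from Definition \ref{lock}.
They satisfy
\begin{equation}\label{modz}
(|z|^2)'=2\mu\big(v\Re(\bar ze^{j\psi})-|z|^2\big).
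\end{equation}
Evaluating \eqref{modz} at the maximum of $|z|$, and \eqref{flux} at the
extrema of $\psi'$, we get $|z|\le v$ and $|\psi'|\le(|\beta|+1+v)/\alpha$.
The periods are bounded and $\langle\psi'\rangle\to\e(r-1)\ne0$. Hence,
along a sequence $\mu\to0$, the advance $2\pi q$ of $\psi$ per period is
constant and nonzero, the periods tend to $\tau=2\pi q/(\e(r-1))$, and
the cycles converge to a solution of \eqref{flux} with $\mu=0$. We shift
time so that $z=Ae^{-j\e s}$ in the limit. Integrating \eqref{modz} over
a period, dividing by $\mu$ and passing to the limit gives $A(vC-A)=0$.
If $A>0$, then the periodicity of $z$ forces $\e\tau=2\pi b$ with
$b\in\mathbb N$, and we are done.

It remains to show that $A=0$ is possible for at most one $\beta$.
Suppose that $A=0$ and $q>0$ (the case $q<0$ is symmetric). The energy
$\frac12\psi'^2-\cos\psi-\beta\psi$ decreases strictly, so $\psi$ never
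returns to an angle at which it has stopped. Since $\psi\to\infty$, it
has no local maximum. The periodic function $\psi'$ can have only simple
zeros, so it has none. Thus $\psi'=Y(\psi)$, where $Y$ is positive and
periodic and ${\rm d}Y/{\rm d}\psi=-\alpha+(\beta-\sin\psi)/Y$. Let
$Y_1,Y_2$ correspond to $\beta_1<\beta_2$. The periodic function
$Y_2-Y_1$ has a positive derivative at each of its zeros, so it has no
zeros. Therefore the two mean speeds cannot both equal $\e(r-1)$.
\end{proof}

We turn to the converse. A solution of type $(q,b)$ has two multipliers
over the time $\tau$, with product $e^{-\alpha\tau}$. We call it {\em
attracting} if both are in the open unit disk, and {\em elliptic} if
$\alpha=0$ and their sum is in $(-2,2)$. In either case $1$ is not a
multiplier, so the solution continues smoothly in $A$, with
$\e,\alpha,\beta$ fixed. This defines a function $C(A)$.

\begin{definition}
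An attracting or elliptic solution is {\em self-sustained} if
$$A>0,\qquad vC(A)=A,\qquad vC'(A)<1.$$
\end{definition}

\begin{proposition}\label{suff}
Fix $\e$ and $v$, and suppose that \eqref{pend} has a self-sustained
solution of type $(q,b)$ for $(\alpha,\beta)=(\alpha_0,\beta_0)$. Then
there is an $\eta>0$ such that, whenever $\alpha>0$ and
$|\alpha-\alpha_0|<\eta$, the SG locks to $1+q/b$ with length at most $b$
on the torque interval $|\beta-\beta_0|<\eta$. The speed ratio of the
cycle is $1+q/b+O(R_s)$.
\end{proposition}

\begin{proof}
With $z=Ae^{-j\chi}$, the second equation in \eqref{flux} reads
$$A'=\mu\big(v\cos(\psi+\chi)-A\big),\qquad
\chi'=\e-\mu vA^{-1}\sin(\psi+\chi).$$
Let $X=(\psi,\psi')$. Follow the flow from $\chi=0$ to $\chi=2\pi b$ and
subtract $2\pi q$ from $\psi$. This gives a return map
$${\cal P}(X,A)=(\Pi,\,A+\mu G),\qquad
G=\int\big(v\cos(\psi+\chi)-A\big)\dd s,$$
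where $\Pi$ and $G$ are smooth in $(X,A,\alpha,\beta,\mu)$, also at
$\mu=0$. The given solution is a zero of $(\Pi-X,G)$. By the Schur
complement formula, the Jacobian determinant of $(\Pi-X,G)$ with respect
to $(X,A)$ at this zero is
$$\Theta=\det(\partial_X\Pi-I)\cdot\tau\,(vC'(A)-1)<0.$$
Hence the zero persists for $(\alpha,\beta,\mu)$ near
$(\alpha_0,\beta_0,0)$, with $\Theta<0$. For $\mu>0$ it gives a cycle
along which $\psi$ advances by $2\pi q$ in the time $\tau+O(\mu)$.

Fix such $\alpha>0$ and $\beta$. At $\mu=0$ the derivative $D\cal P$ has
the eigenvalue $\lambda_3=1$ and two eigenvalues $\lambda_1,\lambda_2$ in
the open unit disk. (In the elliptic case these are not real, so their
modulus is $e^{-\alpha\tau/2}$.) For small $\mu>0$ the eigenvalues
$\lambda_1,\lambda_2$ stay in the disk, $\lambda_3$ is real and close to
$1$, and
$$(\lambda_1-1)(\lambda_2-1)(\lambda_3-1)=\det(D{\cal P}-I)=\mu\Theta<0.$$
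Thus $\lambda_3<1$, and the cycle is stable.
\end{proof}

\section{Locking ratios of a heavy rotor}\label{sec4}

When $\e$ is large the rotor turns almost uniformly. The flux can then be
sustained only by a harmonic of the slip frequency that equals the grid
frequency.

\begin{theorem}\label{heavy}
Fix $V,\omega_g,L_s,mi_f$ and $k_0\in\mathbb N$.

{\rm(a)} Suppose that $\e^2>k_0^2(1+v)$. If the SG locks to $r\ne1$ with
length at most $k_0$, then $r=1\pm1/k$ with $k\in\{1,\dots,k_0\}$.

{\rm(b)} If $J$ is large enough, and then $D_p$ is small enough, the SG
locks to each of these $2k_0$ ratios with length at most $k_0$.

{\rm(c)} Fix also $D_p>0$ and $k\in\mathbb N$. For all large $J$, the SG
locks to $1-1/k$ on a torque interval whose width, as $J\to\infty$, is
$$(1+o(1))\,k^3\Big(\frac{k}{2\e}\Big)^{4k-4}\frac{m^2i_f^2}{L_s}.$$
\end{theorem}

\begin{proof}
(a) Write the solution from Proposition \ref{nec} as
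$\psi=\Omega s+\vp+x$, where $\Omega=\e q/b$, $\vp$ is constant and
$\langle x\rangle=0$. Use the norm $\|x\|=\langle x^2\rangle^{1/2}$. On
the $\tau$-periodic functions of mean zero, the inverse of
$x\mapsto x''+\alpha x'$ has norm at most $\rho=(b/\e)^2<1/(1+v)$. By the
contraction principle there is exactly one such function $x_0$ for which
$x_0''+\alpha x_0'+\sin(\Omega s+\vp+x_0)$ is constant. By uniqueness,
$x_0$ has the period $2\pi/|\Omega|$. Subtracting the equations for $x$
and $x_0$ gives $\|x-x_0\|\le\rho(\|x-x_0\|+A)$. If $q$ does not divide
$b$, then $\e\notin\Omega\mathbb Z$, so that
$\langle\cos(\Omega s+\vp+x_0+\e s)\rangle=0$. This leads to the
contradiction
$$A=vC\le v\|x-x_0\|\le\frac{v\rho}{1-\rho}A<A.$$

(b), (c) Fix $k$ and $q=\pm1$, and put $n=k+q$, $\nu=\e^{-2}$,
$\alpha_1=\alpha/\e$, $A_1=\nu A$ and $\beta_1=\nu\beta$. In this proof a
dot denotes the derivative with respect to $\zeta=\e s-\vp$. Then
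\eqref{pend} becomes
\begin{equation}\label{fast}
\ddot\psi+\alpha_1\dot\psi+\nu\sin\psi+A_1\sin(\psi+\zeta+\vp)=\beta_1.
\end{equation}
We seek $\psi=q\zeta/k+x$, where $x$ is $2\pi k$-periodic with mean zero.
For all $\vp$ and small $(\alpha_1,\nu,A_1)$, the implicit function
theorem gives a unique small solution $(x,\beta_1)$, analytic in these
four parameters. Let $E=\langle e^{j(\psi+\zeta+\vp)}\rangle$ and
$B=\langle\dot\psi^2\rangle$. Then $C=\Re E$. Multiplying \eqref{fast} by
$\dot\psi$ and averaging, we get
\begin{equation}\label{power}
q\beta_1/k=\alpha_1B-A_1\Im E.
\end{equation}

For $\alpha_1=A_1=0$ the solution is
$\psi=2q\,{\rm am}({\bf K}\zeta/(\pi k))$, where the elliptic modulus
$\bf k$ and the quarter period $\bf K$ satisfy ${\bf kK}=\pi k\sqrt\nu$.
The nome is ${\bf q}\sim k^2\nu/4$. The Fourier series of ${\rm sn}^2$
and ${\rm dn}$ \cite[\S22.11]{DLMF} show that for $h\ne0$ the $h$-th
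Fourier coefficient of $e^{2j\,{\rm am}}$ is
$4\pi^2({\bf kK})^{-2}h{\bf q}^h/(1-{\bf q}^{4h})$. Hence in this case
\begin{equation}\label{coef}
E=ce^{j\vp},\qquad
c=\frac4{k\nu}\,\frac{{\bf q}^{(2+q)k}}{1-{\bf q}^{4k}}>0.
\end{equation}

In general, expand $x$ in powers of $\nu$ and $A_1$. By induction on $l$,
the coefficient of $\nu^l$ contains only harmonics $e^{jh\zeta/k}$ with
$|h|\le l$, and the coefficient of $\nu^lA_1$ only those with
$\big||h|-n\big|\le l$. So $E$ and $\partial B/\partial A_1$ are
divisible by $\nu^n$ when $A_1=0$. Therefore
$$E=ce^{j\vp}+\alpha_1\nu^nE_1+A_1E_2,\qquad
B=B_0(\alpha_1,\nu)+A_1\nu^nB_1+A_1^2B_2,$$
with analytic $E_1,E_2,B_0,B_1,B_2$. Put $A=cy$ and
$u=(\alpha_1B_0-q\beta_1/k)/(\nu c^2)$, so that $u$ is a rescaled torque.
In the limit
\begin{equation}\label{regime}
\nu\to0,\qquad \alpha_1\to0,\qquad \alpha_1\nu^n/c\to0,
\end{equation}
we obtain from \eqref{power} that $C/c\to\cos\vp$ and $u\to y\sin\vp$ in
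$C^1$ on compact sets of $(\vp,y)$. For $|u|<v/2$, the limiting equations
$y\sin\vp=u$, $y=v\cos\vp$ have a nondegenerate solution with
$|\vp|<\pi/4$. Hence we can solve $vC=A$ at any prescribed $u$ in a
compact subinterval of $(-v/2,v/2)$, and at this solution
$vC'(A)=\tan^2\vp+o(1)<1$.

We show that the solution is attracting. Let $\cal L$ be the
linearization of the left side of \eqref{fast}. The periodic function
$f=q(\dot\psi-\partial_\vp\psi)=1/k+o(1)$ is positive, and
$${\cal L}f=-q\,\partial_\vp\beta_1=k\nu c^2\,(y\cos\vp+o(1))>0.$$
If the solution is not attracting, then it has a real multiplier
$\lambda$ with $|\lambda|\ge1$. The corresponding real Floquet solution
has no zeros, because otherwise it would have two zeros at distance
$2\pi k$, which is impossible when $\cal L$ is close to
${\rm d}^2/{\rm d}\zeta^2$. So $\lambda\ge1$ and we can write this
Floquet solution as $fw$ with $w>0$. The function
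$g=e^{\alpha_1\zeta}f^2\dot w$ satisfies
$$\dot g=-e^{\alpha_1\zeta}fw\,{\cal L}f<0,\qquad
g(\zeta+2\pi k)=\lambda e^{2\pi k\alpha_1}g(\zeta).$$
These imply $g<0$. Then $w$ decreases strictly, contradicting
$\lambda\ge1$.

Thus Proposition \ref{suff} applies. We can achieve \eqref{regime} by
taking $J$ large and then $D_p$ small, which proves (b). For $q=-1$,
\eqref{coef} gives $c\sim k(k^2\nu/4)^n$. Since
$\alpha_1=D_p/(J\omega_g)$, \eqref{regime} then holds as $J\to\infty$
with $D_p$ fixed. The range $|u|<v/2$ corresponds to a torque interval of
width $kc^2vK$, and $vK=m^2i_f^2/L_s$. This proves (c).
\end{proof}

\section{Periodic response of a slowly forced pendulum}\label{sec5}

In this section $\e$ is small and $\alpha=\beta=0$, so that \eqref{pend}
is
\begin{equation}\label{cons}
\psi''+\sin\psi+A\sin(\psi+\e s)=0.
\end{equation}
A Lagrangian for \eqref{cons} is
$$\tfrac12\psi'^2+1+\cos\psi+A\,U(\psi,s),\qquad
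U(\psi,s)=\cos(\psi+\e s)+\cos\e s.$$
Note that $U(\pm\pi,s)=0$. For $A=0$ the separatrix solutions are
$\pm g$, where $g(s)=2\arcsin(\tanh s)$. We build periodic solutions by
joining $N$ swings, each close to $g$ or $-g$, over $b$ grid periods.

Fix coprime integers $N$ and $b$ with $0<b<N/2$, and put
\begin{equation}\label{scale}
\vt=\frac{2\pi b}N,\qquad T_*=\frac\vt\e,\qquad
A=\frac{16\,a}{\e}\,e^{-T_*}\sin\frac\vt2 .
\end{equation}
The parameter $a$ will stay bounded as $\e\to0$. The first lemma
describes the motion from the middle of one swing to the middle of the
next.

\begin{lemma}\label{passage}
Fix $R>0$ and $d_0,d_1\in\{-1,1\}$, and let $\e$ be small. For
$|a|\le R$ and $|s_1-s_0-T_*|\le R$, equation \eqref{cons} has a solution
on $[s_0,s_1]$, depending smoothly on $(s_0,s_1,a)$, such that
$$\psi(s_0)=0,\qquad\psi(s_1)=\pi(d_0+d_1),\qquad
\psi'(s_l)=2d_l+o(1)\quad(l=0,1).$$
Its action is
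\begin{align*}
S={}&8+32d_0d_1e^{s_0-s_1}+A\int_{s_0}^\infty U(d_0g(s-s_0),s)\dd s\\
&+A\int_{-\infty}^{s_1}U(d_1g(s-s_1),s)\dd s+{\cal R},
\end{align*}
where $\cal R$ and its first and second derivatives with respect to
$(s_0,s_1,a)$ are $O(e^{-5T_*/4})$, uniformly.
\end{lemma}

\begin{proof}
Let $T=s_1-s_0$. For $A=0$ we take the pendulum solution $\psi_T$ that
makes one revolution (if $d_0=d_1$) or half an oscillation (if
$d_0\ne d_1$) in the time $T$. Let $E=\frac12\psi_T'^2-1-\cos\psi_T$. The
expansion of the complete elliptic integral \cite[\S19.12]{DLMF} gives
$T=\ln(32/|E|)+O(E\ln|E|)$, whence $E=32d_0d_1e^{-T}+O(Te^{-2T})$. By
Gronwall's inequality, $\psi_T$ differs from $d_0g(s-s_0)$ by
$O(e^{-T/2})$ in $C^1$ on the first half of the interval. The same holds
on the second half with $\pi(d_0+d_1)+d_1g(s-s_1)$. The action $S_0(T)$
of $\psi_T$ therefore tends to $\int g'^2=8$. Since $S_0'(T)=-E$,
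\begin{equation}\label{S0}
S_0(T)=8+32d_0d_1e^{-T}+O(Te^{-2T}).
\end{equation}

Next we invert ${\cal M}\xi=-\xi''-\xi\cos\psi_T$ under zero boundary
conditions. For $s\ge0$ put $x=\tanh s$ and $f(s)=1-(1-x)^2/2$. Then
$1/2\le f\le1$ and
$$-f''-f\cos g=x+\tfrac12(1-x^2)(1-4x^2)\ge\tfrac15.$$
So $\Phi(s)=f(s-s_0)f(s_1-s)$ satisfies ${\cal M}\Phi\ge1/6$ for large
$T$. Considering the extrema of $\xi/\Phi$, we get
$\|\xi\|_\infty\le6\|{\cal M}\xi\|_\infty$. The contraction principle now
gives a locally unique solution $\psi$ of the boundary value problem,
with $\psi-\psi_T=O(A)$ in $C^2$. As $\partial S/\partial A=\int
U(\psi,s)\dd s$, we have
$$S=S_0(T)+A\int_{s_0}^{s_1}U(\psi_T,s)\dd s+O(TA^2).$$
Replacing $\psi_T$ by the two half swings and extending the integrals to
infinity costs $O(ATe^{-T/2})$. With \eqref{S0}, this gives
${\cal R}=O(T_*^2e^{-3T_*/2})$.

To estimate the derivatives, rescale $[s_0,s_1]$ to $[0,1]$ and
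differentiate the boundary value problem repeatedly with respect to
$(s_0,T,a)$. Each derivative of $\psi$ solves a linear problem with zero
boundary values, whose operator is an $O(A)$ perturbation of the rescaled
$\cal M$. By induction, each derivative of $S$, and hence of $\cal R$, is
bounded by a power of $T_*$. On boxes of fixed size we have the
interpolation inequality
$\|{\cal R}\|_{C^2}\le{\rm const}\,\|{\cal R}\|_{C^0}^{9/10}
\|{\cal R}\|_{C^{20}}^{1/10}$. Since $\frac9{10}\cdot\frac32>\frac54$,
the lemma follows.
\end{proof}

Let $(d_l)_{l\in\mathbb Z}$ be an $N$-periodic sequence of signs, which
will be the directions of the swings. Sums and products over $l$ run over
one period. Denote
\begin{gather*}
\sigma_l=d_ld_{l+1},\qquad q=\sum d_l,\qquad
\gamma_l(\vp)=\cos(\vp+l\vt),\\
\theta_l=\vp+(l-\tfrac12)\vt,\qquad
F(\vp)=-\pi\sin\frac\vt2\,\sum d_l\cos\theta_l.
\end{gather*}
For $y=(y_0,\dots,y_{N-1})$ with $\sum y_l=0$, define
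\begin{equation}\label{w}
w(\vp,y,a)=\sum\sigma_le^{y_l}
+a\Big(\sum\gamma_l(\vp)y_l+F(\vp)\Big).
\end{equation}
Critical points and the Hessian $\Hess w$ refer to the independent
variables $(\vp,y_0,\dots,y_{N-2})$. A nondegenerate critical point
continues smoothly in $a$, and we denote its critical value by $\Vs(a)$.

\begin{proposition}\label{reduction}
Suppose that for some $a_*>0$ the function $w$ has a critical point such
that
\begin{equation}\label{good}
\det\Hess w<0,\qquad \Vs'(a_*)=0,\qquad \Vs''(a_*)<0.
\end{equation}
Then for every $v>0$ and all sufficiently small $\e$, there is an $A$ for
which \eqref{cons} has an elliptic self-sustained solution of type
$(q,b)$.
\end{proposition}

\begin{proof}
Take times $s_l$ with $s_{l+N}=s_l+\tau$, where $\tau=NT_*=2\pi b/\e$.
Let $S_l(s_l,s_{l+1})$ be the action from Lemma \ref{passage} for the
signs $d_l,d_{l+1}$, and let $W=\sum S_l$. After adding multiples of
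$2\pi$, the pieces join into a continuous function $\psi$ with
$\psi(s+\tau)=\psi(s)+2\pi q$. With the energy
$H=\frac12\psi'^2-1-\cos\psi-AU$ we have $\partial_1S_l=H(s_l+)$ and
$\partial_2S_l=-H(s_{l+1}-)$. At a critical point of $W$ the energy is
therefore continuous. Both one-sided velocities at $s_l$ have the sign
$d_l$, so $\psi$ is then a solution of \eqref{cons} of type $(q,b)$.

We use the coordinates $\vp=\e s_0+\vt/2$ and $y_l=T_*-(s_{l+1}-s_l)$.
Their Jacobian determinant with respect to $(s_0,\dots,s_{N-1})$ is
$\pm\e$. We have $\e s_l=\theta_l+\e x_l$, where $x_0=0$ and
$x_l-x_{l+1}=y_l$. From $1+\cos g=2/\cosh^2s$ and
$\sin g=2\sinh s/\cosh^2s$ we get
$$\int_{-\infty}^\infty U(d_lg(s-s_l),s)\dd s
=\big(4-2\pi d_l\e+O(\e^2)\big)\cos\e s_l,$$
where the first factor does not depend on $s_l$. Also
$\sum\cos\theta_l=0$, and summation by parts gives
$-2\sin(\vt/2)\sum x_l\sin\theta_l=\sum\gamma_ly_l$. Hence Lemma
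\ref{passage} and \eqref{scale} show that
$$w_\e:=\frac{e^{T_*}}{32}(W-8N)\ \longrightarrow\ w\qquad(\e\to0)$$
in $C^2$ on compact sets of $(\vp,y,a)$. Indeed, the remainders
contribute only $O(\e^{-2}e^{-T_*/4})$. Thus for $a$ near $a_*$ the
function $w_\e$ has a critical point close to that of $w$, and its
critical value $\Vs_\e$ tends to $\Vs$ in $C^2$.

We check ellipticity. The mixed derivatives
$$-\partial_1\partial_2S_l=32e^{-T_*}(\sigma_le^{y_l}+o(1))$$
are nonzero, so the $S_l$ generate the local maps between successive
sections $\psi\in2\pi\mathbb Z$, in the coordinates $(s,H)$. The
derivative $M$ of their composition has the multipliers of the solution
as its eigenvalues. For a periodic orbit of maps with such generating
functions, the formula of MacKay and Meiss \cite{MaMe} states that
$${\rm trace}\,M-2=\frac{\det(\partial^2W/\partial s_l\partial s_{l'})}
{\prod(-\partial_1\partial_2S_l)}.$$
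Since $\prod\sigma_le^{y_l}=1$, the right side is
$\e^2(\det\Hess w+o(1))$. So the solution is elliptic for small $\e$,
uniformly for $a$ near $a_*$.

Finally, $\partial W/\partial A=\int_0^\tau U\dd s=\tau C$. By
\eqref{scale},
$$vC-A=\frac{v\e^2}{\pi b\sin(\vt/2)}
\Big(\Vs_\e'(a)-\frac{16\pi b\sin^2(\vt/2)}{v\e^3}e^{-T_*}a\Big).$$
The expression in parentheses tends to $\Vs'(a)$ in $C^1$. By
\eqref{good} it has a zero near $a_*$ with a negative derivative, and
there the solution is self-sustained.
\end{proof}

\section{Locking ratios of a light rotor}\label{sec6}

We now choose the directions $d_l$. Let $Q$ be an even integer with
$b<Q<N-b$, and put
\begin{equation}\label{signs}
\sigma_l=\begin{cases}
-1&\text{if $lb$ is congruent modulo $N$ to one of }
-\frac Q2,\dots,\frac Q2-1,\\
\phantom-1&\text{otherwise.}\end{cases}
\end{equation}
Since $Q$ is even, the rule $d_{l+1}=\sigma_ld_l$ defines an $N$-periodic
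sequence once $d_0$ is chosen. (This is a periodic case of the sign
sequences over a circle rotation studied in \cite{Vee}.) In each grid
period the rotor swings back and forth while $\sigma_l=-1$, and then
slips poles in one direction while $\sigma_l=1$. From now on
$\vp=\pi/N$. We denote
$$\Delta=F(\pi/N)-N\cos(\pi Q/N).$$

\begin{lemma}\label{arith}
For every rational number $q_0/b_0$ there is a sequence of choices
$(N,b,Q,d_0)$ as above, with $N\to\infty$, such that
$$\frac qb=\frac{q_0}{b_0},\quad Q-\frac N2=O(1),\quad F'(\pi/N)=0,\quad
\Delta\le2,\quad N\Delta\to\infty.$$
\end{lemma}

\begin{proof}
The indices with $\sigma_l=1$ form $b$ {\em runs} per period. The $i$-th
run is given by $iN+Q/2\le lb<(i+1)N-Q/2$. We label it by the number
$x\in\{1,\dots,b\}$ congruent to $iN+Q/2$ modulo $b$. On this run $d_l$
has a constant value $D(x)$. Its size $n_+(x)$ is the number of multiples
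of $b$ in $[x,x+N-Q)$. It is preceded by $n_-(x)$ indices with
$\sigma_l=-1$, where $n_-(x)$ is the number of multiples of $b$ in
$[x-Q,x)$. With labels taken modulo $b$, we therefore have
\begin{equation}\label{rec}
D(x)=(-1)^{n_-(x)}D(x-N),\qquad q=\sum_{x=1}^bD(x)n_+(x).
\end{equation}
Put $\kappa=\sum_xD(x)$ and $h=N/2-Q$. In all our choices $\kappa\neq0$.

Choose $l_*$ with $l_*b\equiv-1$ modulo $N$. Then
$\sigma_{l_*-l}=\sigma_l$, and $\theta_{l_*+1-l}\equiv-\theta_l$ modulo
$2\pi$. It follows that $d_{l_*+1-l}=\pm d_l$, with a sign independent of
$l$. The reflection permutes the runs and $\kappa\ne0$, so the sign is
plus. Hence $\sum d_l\sin\theta_l=0$, that is, $F'(\pi/N)=0$.

The identities $2\cos\frac\vt2\cos\theta_l=\gamma_l+\gamma_{l-1}$ and
$2\gamma_l\sin\frac\vt2=\sin\theta_{l+1}-\sin\theta_l$ give
$$F=\frac{\pi}{2\cos(\vt/2)}\sum_{\sigma_l=1}
d_l(\sin\theta_l-\sin\theta_{l+1}).$$
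The sum telescopes on each run. By the reflection, the beginnings and the
ends of the runs contribute equally. At the first index of the run $x$ we
have $\theta_l\equiv\pi(Q+1+b-2x)/N$. Thus
$$F=\frac\pi{\cos(\pi b/N)}\sum_{x=1}^bD(x)
\cos\frac{\pi(b+1-h-2x)}N.$$
Let $q_0/b_0$ be in lowest terms, with $b_0>0$. We take $b=\lambda b_0$,
where $\lambda\to\infty$ through odd integers. In our choices $h$ will be
constant and $N$ will be of exact order $\lambda^2$. Expanding the
cosines, and using $\cos(\pi Q/N)=\sin(\pi h/N)$, we get
\begin{equation}\label{Delta}
\Delta=\pi(\kappa-h)+\frac{2\pi^3}{N^2}\sum_{x=1}^bD(x)\,x(b-x)
+O(\lambda^{-2}).
\end{equation}
The middle term is $O(1/\lambda)$. We have to arrange that
$q=\lambda q_0$.

{\bf Case 1:} $q_0$ is odd. Let $k=\sign q_0$ if $b_0$ is odd, and
$k=2\sign q_0$ if $b_0$ is even. Take $\lambda|q_0|\equiv3$ modulo $4$.
Then $n=(\lambda q_0-|k-1|)/k$ is a large odd integer. Put
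$$N=2nb-1,\qquad Q=nb-k.$$
Then $N$ is prime to $b$, $Q$ is even and $h=k-\frac12$. The number
$n_-(x)$ is even exactly for $b-k<x\le b$ if $k>0$, and exactly for
$1\le x\le|k|$ if $k<0$. By \eqref{rec}, $D(x+1)=D(x)$ for these $|k|$
labels, and $D(x+1)=-D(x)$ for all others. So $D$ is constant on a block
of $|k|+1$ consecutive labels and alternates elsewhere. Choose $d_0$ so
that $D=\sign k$ on this block. Then $\kappa=k$.

Since $N-Q=nb+k-1$, we have $n_+(x)=n$ except for $b-k+1<x\le b$ if
$k>0$, and except for $1\le x\le|k|+1$ if $k<0$. These $|k-1|$ labels lie
in the block, and there $n_+=n+\sign k$. Hence
$q=nk+|k-1|=\lambda q_0$. By \eqref{Delta}, $\Delta\to\pi/2$.

{\bf Case 2:} $q_0$ is even, so that $b_0$ is odd and
$q_0/b_0\ne-\frac14$. Let $h=\sign(q_0/b_0+\frac14)$, and take $\lambda$
such that $b=8k-h$ with $k\in\mathbb N$. Then $n=1+h(\lambda q_0+2k)$ is
odd, positive and of exact order $\lambda$. Put
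$$N=2nb+4k,\qquad Q=nb+2k-h.$$
Then $Q$ is even, $N/2-Q=h$ as the notation requires, and $N$ is prime to
$b$ because $2N\equiv h$ modulo $b$. The recursion in \eqref{rec} says
that $D(x)=D(x-4k)$ for $1\le x\le2k-h$, and $D(x)=-D(x-4k)$ for the
other labels. Substitution shows that its solution, for one choice of
$d_0$, is
$$D(x)=\begin{cases}
h(-1)^{x-1}&\text{if }\ 1\le x\le2k-h,\\
1&\text{if }\ 2k-h<x\le4k,\\
h(-1)^x&\text{if }\ 4k<x\le6k-h,\\
-1&\text{if }\ 6k-h<x\le b.\end{cases}$$
The four ranges contribute $h$, $2k+h$, $-h$ and $-2k$ to $\kappa$, so
$\kappa=h$. We have $n_+(x)=n+1$ for the last $2k+h$ labels, where
$D=-1$, and $n_+(x)=n$ otherwise. Hence $q=nh-2k-h=\lambda q_0$.

The alternating ranges contribute $O(b^2)$ to the sum in \eqref{Delta}.
The other two contribute
$$b^3\Big(\int_{1/4}^{1/2}-\int_{3/4}^1\Big)u(1-u)\dd u+O(b^2)
=\frac{b^3}{32}+O(b^2).$$
Thus $\Delta=\pi^3b^3/(16N^2)+O(\lambda^{-2})$ is positive and of exact
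order $1/\lambda$, and $N\Delta\to\infty$.
\end{proof}

\begin{lemma}\label{critical}
For all but finitely many members of a sequence as in Lemma
{\rm\ref{arith}}, the function $w$ has, for some $a_*>0$, a critical
point satisfying \eqref{good}.
\end{lemma}

\begin{proof}
The angles $\vp+l\vt$ run through the odd multiples of $\pi/N$ modulo
$2\pi$. For $0\le\xi\le3$ put $c=\cos((\pi Q-\xi)/N)$, so that
$c=O(1/N)$. By \eqref{signs}, $\sigma_l=\sign(c-\gamma_l)$. The
factorization of the Chebyshev polynomial gives
$$\prod|c-\gamma_l|=2^{1-N}(1+\cos\xi),$$
and by logarithmic differentiation
$$Z:=\sum\frac1{\gamma_l-c}=\frac{N\tan(\xi/2)}{\sqrt{1-c^2}}.$$
Define $a>0$ and $y$ by
$$a^N\prod|c-\gamma_l|=1,\qquad \sigma_le^{y_l}=a(c-\gamma_l).$$
Then $\sum y_l=0$, and the derivative of \eqref{w} with respect to each
$y_l$ has the same value $ac$. The derivative with respect to $\vp$ is
$a(\sum\gamma_l'y_l+F')$, which vanishes because the angles are symmetric
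about $0$ and $F'=0$. So we have a curve of critical points, along which
${\rm d}a/{\rm d}\xi>0$ for $\xi>0$. Along this curve,
$$\Sigma(\xi):=\frac{\partial w}{\partial a}
=\sum\gamma_l\ln|c-\gamma_l|+F,$$
and therefore
\begin{equation}\label{slope}
\Sigma'(\xi)=-(N+cZ)\frac{{\rm d}c}{{\rm d}\xi}
=-\sqrt{1-c^2}-c\tan\frac\xi2=-1+O(1/N).
\end{equation}

To evaluate $\Sigma(0)$ we use the series
$$\ln|\cos\theta-\cos\chi|=-\ln2-2\sum_{k\ge1}
\frac{\cos k\theta\cos k\chi}k$$
with $\theta=\vp+l\vt$ and $\chi=\pi Q/N$. The sum
$\sum_l2\gamma_l\cos k(\vp+l\vt)$ equals $(-1)^iN$ if $k=iN\pm1$, and is
zero otherwise. For $k=iN\pm1$ we have $\cos k\chi=\cos\chi$, since $Q$
is even. Hence
$$\Sigma(0)=F-N\cos\chi\,\Big(1+\sum_{i\ge1}
\frac{(-1)^i\,2iN}{i^2N^2-1}\Big)=\Delta+O(1/N).$$
By \eqref{slope} and Lemma \ref{arith}, for large $N$ the function
$\Sigma$ has a zero $\xi_*=\Delta+O(1/N)$ in $(0,3)$, and
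$N\xi_*\to\infty$. In particular $Z\to\infty$ at $\xi=\xi_*$.

At this point the second derivatives of \eqref{w}, with all the $y_l$
regarded as independent, are
$$w_{y_ly_l}=a(c-\gamma_l),\qquad w_{y_l\vp}=a\gamma_l',\qquad
w_{\vp\vp}=-a\Sigma=0,$$
and the others vanish. The determinant of $\Hess w$ is minus the
determinant of this matrix bordered by the gradient of $\sum y_l$. We
eliminate the diagonal block, whose determinant is $1$. By symmetry
$\sum\gamma_l'/(\gamma_l-c)=0$, and also
$\gamma_l'^2=1-c^2-(\gamma_l-c)(\gamma_l+c)$. Thus
$$\det\Hess w=-Z\sum\frac{\gamma_l'^2}{\gamma_l-c}
=-Z\big((1-c^2)Z-Nc\big).$$
This is negative for large $N$, because $Nc$ is bounded. Finally
$\Vs'(a)=\Sigma(\xi)$ near $\xi_*$, so $\Vs'(a_*)=0$ and, by
\eqref{slope}, $\Vs''(a_*)<0$.
\end{proof}

We can now prove the main result. Recall that Definition \ref{lock}
concerns stable cycles of bounded length in the limit $R_s\to0$.

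\begin{theorem}\label{main}
Consider the SG model \eqref{SG} with arbitrary fixed positive
$V,\omega_g,L_s$ and $mi_f$.

{\rm(a)} There are no $J,D_p>0$ for which the SG locks to an irrational
number.

{\rm(b)} For every finite set ${\cal S}\subset\mathbb Q$ there is a
$J_0>0$ with the following property. For each $J\in(0,J_0)$ there exist
$D_0,T_0>0$ such that, if $0<D_p<D_0$, the SG locks to every
$r\in\cal S$ on the interval $|T_m-D_p\omega_g|<T_0$. Thus, for any such
$J,D_p,T_m$ and all sufficiently small $R_s>0$, the SG has simultaneously
a stable cycle with mean speed $r\omega_g+O(R_s)$ for each $r\in\cal S$.
\end{theorem}

\begin{proof}
Part (a) is contained in Proposition \ref{nec}. For (b), note that $v$ is
fixed. For each $r\in\cal S$, Lemmas \ref{arith} and \ref{critical} give
$N,b$ and $(d_l)$ with $1+q/b=r$ such that \eqref{good} holds. We fix
these data. By Proposition \ref{reduction} there is an $\e_r>0$ such that
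\eqref{cons} has an elliptic self-sustained solution of type $(q,b)$ for
every $\e<\e_r$. Let $J_0$ correspond through \eqref{par} to the smallest
of the $\e_r$. For $J<J_0$, apply Proposition \ref{suff} with
$\alpha_0=\beta_0=0$ to each of these solutions, and let $\eta$ be the
smallest of the resulting numbers. The claim holds with
$D_0=\eta\sqrt{JK}$ and $T_0=\eta K$.
\end{proof}

\begin{remark}
The cycles can coexist because the flux amplitude $A$ is a state
variable. Each cycle selects its own amplitude, given by \eqref{scale}
with $a$ close to a zero of $\Vs'$, so no parameter of the machine has to
be tuned to the ratio $r$. These amplitudes are exponentially small in
$1/\sqrt J$.
\end{remark}

\section{Application and example}\label{sec7}

If we replace $z$ in \eqref{flux} by its steady state value
$\mu ve^{j\psi}/(\mu+j\e)$, we obtain the classical swing equation
\begin{equation}\label{swing}
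\psi''+\alpha\psi'+\frac{\e\sin\psi}{\sqrt{\e^2+\mu^2}}
=\beta-\frac{v\mu\e}{\e^2+\mu^2}.
\end{equation}
One might hope to infer almost global synchronization from a global
analysis of \eqref{swing}, together with a linearization of \eqref{SG}.
The next corollary shows how much such a test can miss.

\begin{corollary}\label{dense}
Fix $V,\omega_g,L_s,mi_f$ with $mi_f\omega_g<2V$, and let $M,\eta>0$.
There is a nonempty open set of positive parameters $(J,D_p,T_m,R_s)$ for
which all of the following hold:

{\rm(i)} the model \eqref{SG} has an exponentially stable equilibrium
point;

{\rm(ii)} almost every trajectory of \eqref{swing} converges to a stable
equilibrium point;

{\rm(iii)} every number in $[-M,M]$ is within $\eta$ of the speed ratio
of a stable cycle of \eqref{SG}.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to a finite set of rationals that is
$\eta/2$-dense in $[-M,M]$, with $\e$ and $\alpha$ small and
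$0<\beta<\alpha/2$. This gives (iii) for small $\mu$.

By the criterion of Hayes \cite{Hay}, see also \cite[Section 5]{NaWe},
every solution of $\psi''+\alpha\psi'+\sin\psi=\sin\lambda$, with
$0<\lambda<\pi/2$, converges if $\alpha>2\sin(\lambda/2)$. For
$\sin\lambda=\beta$ we have $2\sin(\lambda/2)\le\sqrt2\,\beta<\alpha$.
For small $\mu$ the strict inequality persists after rescaling
\eqref{swing}. The stable manifolds of the saddles have measure zero, so
(ii) holds.

For small $\mu$, \eqref{flux} has an equilibrium point with
$\psi^e=\arcsin\beta+O(\mu)$. Put
$P(\lambda)=\lambda^2+\alpha\lambda+\cos\psi^e$. Linearizing in the
variables $(\psi,\psi',ze^{-j\psi})$, we get the characteristic
polynomial
$$P(\lambda)\big((\lambda+\mu)^2+\e^2\big)-\mu v\lambda+O(\mu^2).$$
Two of its roots are close to the stable roots of $P$. The other two have
the real part $-\mu\big(1-\frac v2\Re P(j\e)^{-1}\big)+O(\mu^2)$. This is
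negative because $v<2$ and $P(j\e)$ is close to $1$, which proves (i).
The stable equilibrium, the finitely many stable cycles and the strict
inequalities used above all persist under small changes of the
parameters.
\end{proof}

\begin{example}
A synchronverter is an inverter that emulates \eqref{SG}, with the
inertia and the droop set in software. The 500\,kW synchronverter with a
virtual inductor in \cite[Example 7.1]{NaWe} has $V=6000\sqrt3$,
$\omega_g=100\pi$, $L_s=0.82506$, $mi_f=51.67$ and $J=20.26$, in SI
units. Hence $v\approx1.56$ and $\e^2\approx965>19^2(1+v)$. By Theorem
\ref{heavy}(a), whatever its droop and torque, the only asynchronous
ratios to which it can lock with length at most $19$ are $1\pm1/k$ with
$k\le19$.

Now keep $V,\omega_g,L_s$ and $mi_f$, and reduce the virtual inertia,
then the droop and the torque, and finally the resistance. By Theorem
\ref{main}, the same device eventually has stable motions at speeds close
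to $-\omega_g$, $\frac37\omega_g$ and $10\,\omega_g$ all at once. Since
$v<2$, the computation in the proof of Corollary \ref{dense} shows that
its synchronous operating point is stable as well.
\end{example}

\end{document}
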